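# Complete orientation rules for chain graphs with background knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Two questions about a Markov equivalence class of chain graphs are answered here in polynomial time. (i) Does some member of the class agree with given background knowledge about the edges? (ii) Which edges and anterior relationships are shared by all such members? The knowledge may require or forbid any directed or undirected edge. The answers come from orientation rules that are proved sound and complete under each of the three standard interpretations of chain graphs. Meek's completeness theorem for directed acyclic graphs is the case in which every undirected edge is forbidden.

## 1 INTRODUCTION

Chain graphs combine directed acyclic graphs (DAGs) with symmetric associations. They have three standard interpretations: LWF (Lauritzen and Wermuth 1989; Frydenberg 1990), AMP (Andersson et al. 2001), and multivariate regression, or MVR (Cox and Wermuth 1993). Depending on the interpretation, an undirected edge can describe feedback at equilibrium, dependent errors, or a hidden common cause. Each family contains all DAG models and many others.

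For DAGs, Meek (1995, Theorem 4) proved that four rules find every orientation implied by a pattern and consistent background knowledge. Later work made the computation faster (Wienöbst et al. 2021) and admitted ancestral knowledge (Fang et al. 2022). For maximal ancestral graphs, completeness holds in special cases (Venkateswaran and Perković 2024), but the general problem is NP-hard (Wang and Zhou 2026). For chain graphs, equivalence classes can be recovered from independence facts (Studený 1997; Sonntag and Peña 2012; Peña 2014), and Peña (2018) finds the edges shared by an entire AMP class. These chain graph results do not treat arbitrary background knowledge.

This paper extends Meek's theorem to all three kinds of chain graph, with no restriction on the class or on the knowledge about edges. For AMP and MVR graphs, a weak reading of Meek's rules and two rules about cycles suffice. For LWF graphs, no rules of bounded size that only mark edges can be complete. Completeness is obtained there from two rules about statements of the form "$x$ is anterior to $u$ or to $v$".

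### 1.1 DEFINITIONS

Graphs have a vertex set $V$ of size $n$ and at most one edge between two vertices. An edge is an *arrow* $a\to b$ or a *line* $a-b$; MVR lines are often drawn as $a\leftrightarrow b$. The *skeleton* is the underlying undirected graph. The set $D\cup\{a\}$ is written $D+a$.

A *ranking* of a graph is a function $h:V\to\mathbb R$ with $h(a)<h(b)$ for each arrow $a\to b$ and $h(a)=h(b)$ for each line $a-b$. A *chain graph* is a graph that has a ranking. Every function $h$ ranks exactly one chain graph with a given skeleton.

A set $D$ is *anterior* in a chain graph $G$ if every edge between $D$ and $V\setminus D$ is an arrow out of $D$. Equivalently, $D$ is a sublevel set $\{h\le t\}$ of some ranking. The smallest anterior set containing $X$ is $ant_G(X)$, and its members are *anterior to* $X$. They are the vertices from which $X$ can be reached along lines and forward arrows.

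A triple $\langle a,b,c\rangle$ is *unshielded* if $a,c$ are distinct non-adjacent neighbors of $b$. It is *flat* if both of its edges are lines. An unshielded triple is an MVR *collider* if neither edge is an arrow out of $b$. It is an AMP *collider* (a triplex) if in addition it is not flat. The other unshielded triples are *non-colliders*. A *complex* is a chordless path $a\to b_1-\cdots-b_k\leftarrow c$ with $k\ge1$.

**Theorem 1 (Frydenberg 1990; Andersson et al. 2001; Wermuth and Sadeghi 2012)** *Two chain graphs are LWF Markov equivalent if and only if they have the same skeleton and complexes. They are AMP (respectively MVR) Markov equivalent if and only if they have the same skeleton and AMP (respectively MVR) colliders. Every LWF class has a member $L$, its largest chain graph, whose arrows occur in all members.*

In an undirected graph, $N(C)$ is the set of vertices outside $C$ with a neighbor in $C$. A set $D$ is *convex* if it contains every chordless path whose ends it contains (see Duchet 1988). Taking shortest paths shows that $D$ is convex if and only if $N(C)$ is a clique for every component $C$ left by deleting $D$.

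*Background knowledge* $\mathcal K$ gives each edge $ab$ of the skeleton a *list*, which is any subset of $\{a\to b,\ b\to a,\ a-b\}$. Given an equivalence class, an *explanation* is a member all of whose edges are listed.

### 1.2 PROBLEMS

Fix an interpretation, a class, and $\mathcal K$.

(A) Decide whether there is an explanation, and find one if so.

(B) For each edge, determine which of its three types occur in explanations.

(C) For $X\subseteq V$, determine the vertices anterior to $X$ in every explanation.

Problem (B) asks for the analogue of Meek's maximally oriented graph.

### 1.3 OVERVIEW OF SOLUTIONS

There are three phases.

I. Recover the skeleton and colliders (AMP, MVR), or the largest chain graph (LWF), from the independence facts.

II. Add $\mathcal K$ and close under the orientation rules.

III. Build an explanation, without backtracking.

Phase I is supplied by the recovery algorithms cited above, assuming that the independence facts are those of some chain graph. Its output is the input to this paper, and its cost is not counted in the running times.

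## 2 RELATIONSHIPS COMMON TO ALL EXPLANATIONS

The statement $x\preceq\{u,v\}$ *holds* in $G$ if $x\in ant_G(\{u,v\})$. When $u=v$ it is written $x\preceq u$. For adjacent $a,b$, the statement $a\preceq b$ is called a *mark*. It holds exactly when the edge is not $b\to a$. Marks correspond to the bans of Studený (1997) and the blocks of Peña (2014). An edge may be unmarked, singly marked, or doubly marked.

### 2.1 Phase II for AMP and MVR graphs

- S1 Mark $a\preceq b$ whenever $b\to a$ is not listed. Mark $a\preceq b$ and $c\preceq b$ for every collider $\langle a,b,c\rangle$.
- S2 Close under R1–R6.
- S3 FAIL if a doubly marked edge has no line in its list. Also FAIL if both edges of a collider (AMP) or of a non-collider (MVR) are doubly marked.

| Rule | If | Then |
|---|---|---|
| R1 | $\langle a,b,c\rangle$ is a non-collider and $a\preceq b$ | $b\preceq c$ |
| R2 | $a\preceq b\preceq c$ and $a,c$ are adjacent | $a\preceq c$ |
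| R3 | $\langle a,s,c\rangle$ is a non-collider, $a\preceq t$, $c\preceq t$, and $s,t$ are adjacent | $s\preceq t$ |
| R4 | $\langle a,s,c\rangle$ is a non-collider, $a\preceq b\preceq c$, and $s,b$ are adjacent | $s\preceq c$ |
| R5 | $a_1\preceq a_2\preceq\cdots\preceq a_k\preceq a_1$ | $a_2\preceq a_1$ |
| R6 | a chordless cycle of length at least four has no marks | doubly mark its edges |

Rules R1–R4 are Meek's, with marks in place of arrows. Apart from R4, the rules correspond to steps used for AMP graphs without background knowledge (see Peña 2018, Section 2.1). What is new here is their completeness for arbitrary $\mathcal K$.

A *bucket* is the vertex set of a component of the graph of unmarked edges; the term follows Perković (2020). A set $D$ is *closed* if $a\preceq b$ and $b\in D$ imply $a\in D$, and $D\cap\beta$ is convex in the skeleton induced on each bucket $\beta$.

### 2.2 Phase II for LWF graphs

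Let $H$ be the undirected graph on $V$ formed by the lines of $L$. An ordered pair $(x,y)$ is *guarded* if $L$ has a chordless path $p\to x_1-\cdots-x_k-y$ with $k\ge1$ and $x_k=x$.

- S1 For each arrow of $L$, delete the other two types from its list. For each guarded pair $(x,y)$, delete $y\to x$. From now on these reduced lists are used.
- S2 Record $u\preceq\{u,v\}$ for all $u,v$. Record $x\preceq y$ for each edge on which $y\to x$ is not listed. Record $x\preceq\{u,v\}$ whenever $H$ has a chordless path $u,x,\ldots,v$.
- S3 Close under R7 and R8.
- S4 FAIL if a doubly marked edge has no line in its list.

| Rule | If | Then |
|---|---|---|
| R7 | $x\preceq\{p,q\}$, $p\preceq\{u,v\}$ and $q\preceq\{u,v\}$ | $x\preceq\{u,v\}$ |
| R8 | edge $ab$ has no line in its list, $b\preceq\{a,u\}$ and $a\preceq\{b,v\}$ | $a\preceq\{u,v\}$ and $b\preceq\{u,v\}$ |

The vertices in these two rules need not be distinct. A set $D$ is *closed* if $x\in D$ whenever $x\preceq\{u,v\}$ has been derived and $u,v\in D$.

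For example, let $L$ be the cycle $u-v-a-b-u$, and forbid only $a-b$ and $u\to v$. Step S2 gives $b\preceq\{a,u\}$, $a\preceq\{b,v\}$ and $v\preceq u$. Rule R8 gives $b\preceq\{u,v\}$, and R7 gives $b\preceq u$. Thus $u\to b$ is impossible, although no particular arrow was required.

### 2.3 Correctness

Both theorems hold under each interpretation, for every class and every $\mathcal K$. They are proved in the appendix.

**Theorem 2 (Soundness)** *Every statement derived in Phase II holds in every explanation.*

**Theorem 3 (Completeness with background knowledge)**

*(i) Phase II fails if and only if there is no explanation.*

*If it does not fail, then:*

*(ii) a set is closed if and only if it is anterior in some explanation;*

*(iii) for adjacent $a,b$, some explanation contains $b\to a$ if and only if $a\preceq b$ is not derived.*

Closed sets are preserved by intersection. By (ii), the smallest closed set containing $X$ solves problem (C). Part (iii) settles the arrows in problem (B). By (i), a listed line occurs in some explanation exactly when Phase II does not fail after that line is made the only entry of its list. Peña (2018) tests lines in a similar way.

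To recover Meek's Theorem 4, apply Section 2.1 to the pattern of a DAG with consistent knowledge and all lines forbidden. No edge becomes doubly marked, so R5 and R6 never apply and every mark is an arrow. Meek's versions of R3 and R4 require certain edges at $s$ to be unoriented. When one of these is oriented, R1 and R2 already give the conclusion. Hence (iii) reduces to Meek's theorem, which is not used in the proof.

## 3 CONSTRUCTION OF EXPLANATIONS

### 3.1 Phase III

Suppose Phase II has not failed.

- S1 Let $D=\emptyset$.
- S2 For each $x\notin D$, compute the smallest closed set containing $D+x$. Let $D'$ be one of least size.
- S3 Give the vertices of $D'\setminus D$ a common rank above all previous ranks, and let $D=D'$.
- S4 If $D\ne V$, go to S2.

### 3.2 Correctness

The *top* of a set under $h$ consists of its vertices of greatest rank. By Theorem 1 and Lemma 1 of the appendix, $h$ ranks an explanation if and only if each of the following *test sets* has an acceptable top.

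- For an edge $ab$, the tops $\{b\}$, $\{a\}$, $\{a,b\}$ are acceptable when $a\to b$, $b\to a$, $a-b$, respectively, is listed.
- (MVR) For a collider $\langle a,b,c\rangle$, the acceptable tops are those containing $b$. For a non-collider they are the others.
- (AMP) The same holds, except that $\{a,b,c\}$ is acceptable for non-colliders and not for colliders.
- (LWF) For a chordless path of $H$, the acceptable tops are those containing an end.

**Theorem 4** *Phase III ranks an explanation. Problems (A), (B) and (C) are solvable in polynomial time.*

**Proof** — Consider a step from $D$ to $D'$. No closed set lies strictly between them. By Theorem 3(ii), $D$ is a sublevel set of a ranking $g$ of some explanation, and every sublevel set of $g$ meets $D'$ in a closed set. Hence $g$ is constant on $D'\setminus D$. A test set inside $D'$ that meets $D'\setminus D$ therefore has the same top under $g$ as under the constructed ranking. Every test set is of this form at some step.

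For AMP and MVR graphs, instances of R1–R5 are found by enumeration and reachability. Once these rules are exhausted, Lemma 2(iii) shows that every chordless cycle of length at least four in a bucket is unmarked. Instances of R6 are then found by chordality tests. The smallest closed superset of a set is computed by following marks and by adding shortest paths through components that violate the clique criterion for convexity.

For LWF graphs, delete a vertex $u$ and all its neighbors except one, $x$. If $u-x$ is in $H$, a chordless path $u,x,\ldots,v$ exists in $H$ exactly when $v$ remains reachable from $x$ along lines. Likewise $(x,u)$ is guarded exactly when a remaining arrow points into this reachable set. Rules R7 and R8 have $O(n^5)$ instances, so forward chaining completes Phase II in $O(n^5)$ time. □

## 4 RELATED TOPICS

### 4.1 Temporal order

Meek mentions a partial order on the variables as a further kind of knowledge, without treating it. Given a strict partial order $<$ on $V$, require an explanation to have a ranking with $h(a)<h(b)$ whenever $a<b$.

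**Theorem 5** *With this additional knowledge, problems (A) and (B) remain solvable in polynomial time under all three interpretations.*

The proof removes vertices from the top, as do Dor and Tarsi (1992) and Bodirsky and Kára (2010). For AMP and MVR graphs, tractability also follows from the latter paper once the test sets are written as order constraints, although the completeness of R1–R6 does not. The LWF case depends on Lemma 7.

### 4.2 Rules of bounded size

A *rule of size $k$* inspects an induced subgraph on at most $k$ vertices, with its lists and marks, and excludes edge types within it. It is sound if it is correct in every instance.

**Proposition 1** *For every $k\ge2$, sound rules of size $k$ are incomplete for LWF graphs.*

**Proof** — Let $L$ be the undirected path $v_0,\ldots,v_k$, and require $v_0\to v_1$. Then $v_k\to v_{k-1}$ would create a complex. No sound rule excludes a line on an edge other than the first, since all those edges can be lines. In an induced subgraph on at most $k$ vertices, the first and last edges cannot lie in one component. If the subgraph contains the last edge, then as an instance in its own right it has an explanation with $v_k\to v_{k-1}$. So no sound rule of size $k$ can be the first to exclude that arrow. □

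### 4.3 Knowledge about paths

For DAGs, the consistency of required ancestral relationships can be checked in polynomial time (Fang et al. 2022). That extension is not available for LWF graphs unless P = NP.

**Proposition 2** *If $\mathcal K$ may also require statements $z\preceq y$ for non-adjacent vertices, the existence of an LWF explanation is NP-complete, even when $L$ is undirected and chordal.*

**Proof** — A ranking is a certificate, by Lemma 1. Given a 3-CNF formula, form a clique on the literals and a vertex $z$. For each clause $j$, add a vertex $y_j$ adjacent to its literals. Forbid lines between complementary literals, forbid arrows out of $z$, and require $z\preceq y_j$ for all $j$.

In an explanation, no literal ranks above $z$. A path witnessing $z\preceq y_j$ therefore enters $y_j$ from a literal with the same rank as $z$. The literals of that rank contain no complementary pair, so the formula is satisfiable.

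Conversely, give rank 0 to the false literals of a satisfying assignment, rank 1 to $z$ and the true literals, and rank 2 to each $y_j$. The knowledge is respected. Every proper sublevel set is a clique and hence convex. □

## 5 APPENDIX — PROOFS

### 5.1 Soundness

**Lemma 1** *A graph $G$ with the skeleton of $L$ is an LWF explanation if and only if it obeys the reduced lists and its restriction $G_H$ to the edges of $H$ is a chain graph without complexes. If $h$ ranks $G_H$, then $G_H$ has no complex if and only if all sublevel sets of $h$ are convex in $H$.*

**Proof** — No arrow of $L$ joins two vertices in one component of $H$, so chordless paths of $H$ are chordless in $L$.

Let $G$ be an explanation. It contains the arrows of $L$. A complex of $G_H$ would be a complex of $G$ but not of $L$. If $y\to x$ occurred for a guarded pair $(x,y)$, the guarding path would contain a complex in $G$. It contains none in $L$, where it has only one arrow.

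Conversely, suppose the conditions hold. Ordering first by a ranking of $L$ and then by a ranking of $G_H$ shows that $G$ is a chain graph. Each line in a complex of $L$ is guarded in both directions, so the complex survives in $G$. Now take a complex of $G$. Its lines are lines of $L$. If neither end edge were an arrow of $L$, it would be a complex of $G_H$. If exactly one were, the other would have been deleted from its list because of a guarded pair. So it is a complex of $L$, and Theorem 1 applies.

Finally, the interior of a complex ranks above both ends, which violates the convexity of a sublevel set. If a sublevel set is not convex, some chordless path has a vertex ranked above both ends. A maximal run of highest vertices on that path, with its two neighbors, is a complex. □

**Proof of Theorem 2** — For AMP and MVR graphs, let $h$ rank an explanation. A mark $a\preceq b$ holds exactly when $h(a)\le h(b)$, so the marks of S1 hold. Every non-collider $\langle a,b,c\rangle$ satisfies

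$$h(b)<\max\{h(a),h(c)\}\quad\text{or}\quad h(a)=h(b)=h(c).\tag{N}$$

This gives R1. It also gives $h(b)\le\max\{h(a),h(c)\}$, and hence R3 and R4. Rules R2 and R5 follow from transitivity. In R6, all consecutive triples are non-colliders. By (N), the greatest rank on the cycle spreads to all its vertices.

For LWF graphs, the statements of S2 hold by Lemma 1, and R7 is immediate. In R8, the explanation contains $a\to b$ or $b\to a$. In the first case $b$ is not anterior to $a$, so $b$ is anterior to $u$, and then so is $a$. In the second case both are anterior to $v$. □

A doubly marked edge is a line in every explanation. Thus failure of Phase II implies that there is no explanation.

### 5.2 Completeness for AMP and MVR graphs

Parts (ii) and (iii) of the next lemma have DAG counterparts in Fang et al. (2022, Theorem 1).

**Lemma 2** *Suppose the marks include those of S1 and are closed under R1–R4. Let $a\preceq b$, and let $\beta$ be the bucket of $b$.*

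*(i) If $bc$ is unmarked, then $a,c$ are adjacent and $c\preceq a$ is not marked.*

*(ii) If $a\notin\beta$, then $a\preceq c$ for every $c\in\beta$.*

*(iii) If $a\in\beta$, then every neighbor $c\ne a$ of $b$ in $\beta$ is adjacent to $a$.*

**Proof** — (i) Clearly $c\ne a$. If $a,c$ were non-adjacent, S1 or R1 would mark $bc$. If $c\preceq a$, then R2 would mark $bc$.

(ii) Suppose $a\preceq t$, $t\in\beta$, and $ts$ is unmarked. By (i), $as$ is an edge without the mark $s\preceq a$. It joins different buckets, so it is marked, and thus $a\preceq s$. Induct along unmarked paths from $b$.

(iii) Suppose $a,c$ are non-adjacent. Then $c\preceq b$ by S1 or $b\preceq c$ by R1. In each case there is a set $T$ that meets $\beta$, omits $a$, and is left by no unmarked edge. This contradicts $a\in\beta$.

*Case 1* — $c\preceq b$. Let $T=\{t:a\preceq t,\ c\preceq t\}$, which contains $b$. Let $t\in T$ and let $ts$ be unmarked. By (i), $s$ is adjacent to $a$ and $c$. The triple $\langle a,s,c\rangle$ is a collider, since otherwise R3 would mark $st$. So $s\in T$.

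*Case 2* — $b\preceq c$. Let $T$ consist of the vertices $t\ne a$ that are not adjacent to $a$ and satisfy $b\preceq t$. It contains $c$. Let $t\in T$ and let $ts$ be unmarked, so that $s\ne a$. By (i), $s$ is adjacent to $b$ and $s\preceq b$ is not marked. If $s$ were adjacent to $a$, then $\langle a,s,t\rangle$ would be a non-collider and R4 would mark $st$. Hence $\langle a,b,s\rangle$ is unshielded, and it is a non-collider. By R1, $b\preceq s$, so $s\in T$. □

Now assume that Phase II has ended without failure. Lemma 2(iii) and R6 show that every bucket induces a chordal graph. Lemma 2(iii) and R2 show that $\preceq$, made reflexive, is a preorder on each bucket. Its equivalence classes $[v]$ are cliques. Call a subset of a bucket *good* if it is convex and downward closed within that bucket.

The next lemma adapts maximum cardinality search (Tarjan and Yannakakis 1984).

**Lemma 3** *If $X\subsetneq D$ are good subsets of a bucket $\beta$, there is a class $[v]\subseteq D\setminus X$ such that $X\cup[v]$ is good.*

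**Proof** — Among the vertices of $D\setminus X$ with the most neighbors in $X$, choose a $\preceq$-minimal one, $v$. Suppose $w\in\beta\setminus X$ and $w\preceq v$. Then $w\in D$, and by Lemma 2(iii) it also has the maximum number of neighbors in $X$. So $w\in[v]$. It follows that $X\cup[v]$ is downward closed. Also $[v]\subseteq D\setminus X$, since $D$ and $X$ are downward closed.

If $X\cup[v]$ is not convex, some chordless path has its ends in this set and a nonempty interior outside it. Since $X$ is convex and $[v]$ is a clique, the ends are some $v'\in[v]$ and $u\in X$. Let $w$ be the vertex next to $u$. It lies in $D\setminus X$ because $D$ is convex.

Let $q\in X$ be a neighbor of $v'$. Both $q$ and $u$ border the component of $\beta\setminus X$ containing $v'$, so they are adjacent. The path and $q$ form a cycle, and chordality makes $q$ adjacent to every vertex of the path. Thus $w$ is adjacent to all neighbors of $v'$ in $X$, and also to $u$. This contradicts the maximality of their number. □

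**Lemma 4** *Choose a good set $D_\beta$ in each bucket $\beta$. There is an explanation whose lines are exactly the doubly marked edges and which has a ranking that places each $D_\beta$ below $\beta\setminus D_\beta$.*

**Proof** — Form a digraph on the buckets, with an arc $\beta\to\beta'$ between distinct buckets when $a\preceq b$ for some $a\in\beta$ and $b\in\beta'$. Consider a directed cycle $\beta_1,\ldots,\beta_k$. By Lemma 2(ii), there are $a_i\in\beta_i$ with $a_i\preceq c$ for all $c\in\beta_{i+1}$, cyclically. Rule R5 gives $a_1\preceq a_k$. By R2, every edge from $a_1$ within $\beta_1$ is then marked, so $\beta_1=\{a_1\}$. Therefore a strong component with several buckets consists of singletons, and by R5 all edges within it are doubly marked.

Rank the strong components in topological order. Give all vertices of a component with several buckets the same rank. In a component consisting of one bucket $\beta$, use Lemma 3 to grow $\emptyset$ to $D_\beta$ and then to $\beta$, giving each added class the next rank.

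The resulting function $h$ has $h(a)\le h(b)$ for every mark $a\preceq b$. It ties the ends of an edge exactly when the edge is doubly marked. By S1 and S3, the graph ranked by $h$ obeys the lists.

It remains to check the triples. In a prescribed collider $\langle a,b,c\rangle$, neither edge is an arrow out of $b$. For a prescribed non-collider, (N) holds in each of three cases.

- If both edges are unmarked, the triple lies in one bucket and neither edge is tied. Good sets are convex, so $a$ and $c$ do not both rank below $b$.
- If one edge carries only the mark $b\preceq a$, or only $b\preceq c$, then (N) is immediate.
- Otherwise we may assume $a\preceq b$. Rule R1 gives $b\preceq c$. That edge is then doubly marked, and R1 gives $b\preceq a$. The triple is flat.

Hence every triple that is not flat has its prescribed status. The flat ones have theirs because S3 did not fail. □

**Proof of Theorem 3 for AMP and MVR graphs** — Lemma 4 gives (i).

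For (ii), let $D$ be closed and take $D_\beta=D\cap\beta$ in Lemma 4. An edge between $b\in D$ and $a\notin D$ becomes $b\to a$. This is by construction if the ends share a bucket, and otherwise because the edge carries only the mark $b\preceq a$.

Conversely, let $D$ be a sublevel set of a ranking of an explanation. It respects the marks by Theorem 2. By Lemma 2(iii), a chordless path within a bucket contains no collider. If such a path had its ends in $D$ and left $D$, its first vertex of greatest rank would violate (N). So $D$ is closed.

For (iii), suppose $a\preceq b$ is not marked. If $b\preceq a$ is marked, the explanation of Lemma 4 contains $b\to a$. Otherwise $a$ and $b$ share a bucket $\beta$. The set $\{c\in\beta:c\preceq b\}$ contains $b$, omits $a$, and is a clique by Lemma 2(iii). It is therefore good, and can be used as $D_\beta$. The converse is Theorem 2. □

### 5.3 Completeness for LWF graphs

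In this section, adjacency, components and convexity refer to $H$. The plan is to thin out a family of convex sets until every maximal chain in it separates the ends of each forbidden line. An invariant ensures that the thinning needs only implications with two premises, which R8 supplies.

Let $\mathcal C$ be a family of convex sets. A *lobe* of $\mathcal C$ is a nonempty connected set $C$ with $V\setminus C\in\mathcal C$. In particular, $N(C)$ is a clique. Two lobes *cross* if their union is connected and neither contains the other. The *majority* of three sets consists of the vertices lying in at least two of them. The family is *tame* if:

- T1 It contains $\emptyset$ and $V$ and is closed under intersection.
- T2 For $D\in\mathcal C$, every component of $H-D$ is a lobe.
- T3 If $M$ is the majority of three pairwise crossing lobes, then $V\setminus M\in\mathcal C$.

Write $cl(X)$ for the smallest member of $\mathcal C$ containing $X$.

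**Lemma 5** *If lobes $C$ and $C'$ cross, then $N(C')\setminus C\subseteq N(C)$.*

**Proof** — Let $p\in N(C')\setminus C$ and $x\in C\setminus C'$. A shortest path from $x$ to $p$ within $(C\cup C')+p$ is chordless. Its ends lie in the convex set $V\setminus C'$, so it avoids $C'$. Its vertex next to $p$ therefore lies in $C$. □

Let $\mathcal C_0$ consist of the convex sets $D$ that satisfy $y\in D\Rightarrow x\in D$ for every edge $xy$ of $H$ on which $y\to x$ is not listed.

**Lemma 6** *The family $\mathcal C_0$ is tame, for any undirected graph $H$ and any lists.*

**Proof** — T1 is clear. For T2, let $C$ be a component of $H-D$. Since $N(C)$ is a clique, $V\setminus C$ is convex. An implication violated by $V\setminus C$ has $y\in N(C)\subseteq D$ and $x\in C$, so it would be violated by $D$.

For T3, let the lobes be $C_1,C_2,C_3$, and let $p\in N(M)$. Then $p$ lies outside at least two lobes. If it lies outside $C_i$ and $C_j$, its neighbor in $M$ belongs to one of these two. Lemma 5 then gives $p\in N(C_i)\cap N(C_j)$. Any two vertices of $N(M)$ lie outside a common $C_i$, so both belong to the clique $N(C_i)$. Thus $N(M)$ is a clique and $V\setminus M$ is convex.

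For each of the implications, every lobe containing $x$ contains $y$. The same is therefore true of $M$. □

For the family of all convex sets, the next lemma is Duchet's (1988) theorem that the Carathéodory number is at most two.

**Lemma 7 (Two premises suffice)** *If $\mathcal C$ is tame and $z\in cl(X)$, then $z\in cl(\{u,v\})$ for some $u,v\in X$, possibly equal.*

**Proof** — Take $X$ minimal with $z\in cl(X)$. It is nonempty by T1. Suppose it contains distinct $x_1,x_2,x_3$. Let $C_i$ be the component of $H-cl(X\setminus\{x_i\})$ containing $z$. By T2, $V\setminus C_i\in\mathcal C$, so $C_i$ must meet $X$. Hence $C_i\cap X=\{x_i\}$. The three lobes cross pairwise. Their majority contains $z$ and misses $X$, so T3 contradicts $z\in cl(X)$. □

Fix an edge $ab$. Call $D\in\mathcal C$ *stuck* if $a,b\notin D$ and $cl(D+a)=cl(D+b)$. This is a violation of the anti-exchange property of Edelman and Jamison (1985). Call $(u,v)$ a *trigger* if $b\in cl(\{a,u\})$ and $a\in cl(\{b,v\})$.

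**Lemma 8 (Thinning)** *Let $\mathcal C$ be tame, with $cl(\{a\})\ne cl(\{b\})$. Let $\mathcal C'$ consist of the members that are not stuck.*

*(i) A set $D\in\mathcal C$ is in $\mathcal C'$ if and only if $u,v\in D$ implies $a,b\in D$ for every trigger $(u,v)$.*

*(ii) The family $\mathcal C'$ is tame.*

**Proof** — Throughout, $cl$ refers to $\mathcal C$.

(i) If $D$ contains a trigger, then $cl(D+a)=cl(D+b)$. So $D$ either contains both $a$ and $b$ or is stuck. Conversely, let $D$ be stuck. It is nonempty by hypothesis. Since $b\in cl(D+a)\setminus D$, Lemma 7 gives $u\in D$ with $b\in cl(\{a,u\})$. Symmetrically, there is $v\in D$ with $a\in cl(\{b,v\})$. So $D$ contains a trigger but neither $a$ nor $b$.

(ii) T1 follows from (i).

For T2, let $D\in\mathcal C'$ and let $C$ be a component of $H-D$. The set $V\setminus C$ is in $\mathcal C$, and can be stuck only if $a,b\in C$. In that case, since $D$ is not stuck, we may assume $b\notin cl(D+a)$. The component $T$ of $H-cl(D+a)$ containing $b$ lies in $C$. Then $V\setminus T\in\mathcal C$ contains $(V\setminus C)+a$ but not $b$. So $V\setminus C$ is not stuck.

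For T3, let $M$ be the majority of pairwise crossing lobes $C_1,C_2,C_3$ of $\mathcal C'$. Then $V\setminus M\in\mathcal C$. Suppose it is stuck. Then $a,b\in M$, and there is a trigger $(u,v)$ with $u,v\notin M$.

Each of $u,v$ lies in at most one of the lobes, so some lobe, say $C_1$, contains neither. By (i), $a,b\notin C_1$, and hence $a,b\in C_2\cap C_3$. By (i) again, each of $C_2,C_3$ contains one of $u,v$. Number them so that

$$v\in C_2\setminus C_3,\qquad u\in C_3\setminus C_2 .$$

Let $D=V\setminus C_3$. Since $v\in D$, we have $a\in cl(D+b)$. As $D$ is not stuck, $b\notin cl(D+a)$. Let $T$ be the component of $H-cl(D+a)$ containing $b$. It is a lobe of $\mathcal C$ contained in $C_3\setminus\{a\}$. Since $b\in cl(\{a,u\})$, it contains $u$.

The lobes $T$ and $C_2$ cross, because they share $b$ while $u\in T\setminus C_2$ and $a\in C_2\setminus T$. Being connected, $T$ contains a vertex of $N(C_2)$. By Lemma 5 that vertex is in $C_1\cup N(C_1)$, so $T\cup C_1$ is connected. Also $b\in T\setminus C_1$, and $C_1\not\subseteq T$ because $T\subseteq C_3$. So $T$ and $C_1$ cross.

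Apply T3 for $\mathcal C$ to $C_1,C_2,T$. Their majority contains $b$. It omits $a$, which lies only in $C_2$, and $u$, which lies only in $T$. This contradicts $b\in cl(\{a,u\})$. □

**Proof of Theorem 3 for LWF graphs** — Assume that Phase II does not fail, and let $\mathcal D$ be the family of closed sets.

A closed set containing the ends of a chordless path contains its second vertex by S2, and by induction the whole path. Together with the marks of S2, this gives $\mathcal D\subseteq\mathcal C_0$. By Lemma 6 we may choose a minimal tame family $\mathcal C$ with
$$\mathcal D\subseteq\mathcal C\subseteq\mathcal C_0 .$$

By S2 and R7, the set of $x$ for which $x\preceq\{u,v\}$ is derived is closed and contains $u$ and $v$. It therefore belongs to $\mathcal C$, and so

$$x\in cl(\{u,v\})\ \Longrightarrow\ x\preceq\{u,v\}\text{ is derived.}\tag{$*$}$$

Let $ab$ be an edge of $H$ with no line in its list. By $(*)$ and S4, $cl(\{a\})\ne cl(\{b\})$. For each trigger $(u,v)$, $(*)$ and R8 give $a\preceq\{u,v\}$ and $b\preceq\{u,v\}$. By Lemma 8, $\mathcal C'$ contains $\mathcal D$ and is tame. Minimality gives $\mathcal C'=\mathcal C$. Thus no member of $\mathcal C$ is stuck for any such edge.

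Let $D$ be closed. Take a maximal chain $\emptyset=D_0\subsetneq\cdots\subsetneq D_m=V$ in $\mathcal C$ that passes through $D$. Put $h(x)=\min\{i:x\in D_i\}$. Orient $H$ according to $h$ and add the arrows of $L$, obtaining $G$.

The sublevel sets of $h$ are convex. The arrows that $h$ puts on $H$ are listed, because each $D_i\in\mathcal C_0$. If $a,b\in D_i\setminus D_{i-1}$, maximality gives
$$cl(D_{i-1}+a)=D_i=cl(D_{i-1}+b).$$
So an unlisted line $a-b$ would make $D_{i-1}$ stuck. The arrows of $L$ are also listed, since an empty list causes failure. By Lemma 1, $G$ is an explanation.

Every edge of $H$ between $D$ and its complement points out of $D$. The same holds for arrows of $L$, because $D$ respects the marks of S2. Hence $D$ is anterior in $G$.

Taking $D=\emptyset$ proves (i). Theorem 2 shows that anterior sets of explanations are closed, which completes (ii). For (iii), take $D=\{x:x\preceq b\text{ is derived}\}$. If a neighbor $a$ of $b$ in the skeleton is not in $D$, then $G$ contains $b\to a$. The converse is Theorem 2. □

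### 5.4 Temporal order

**Proof of Theorem 5** — Assume that no list is empty. Add each pair $a<b$ as a test set whose only acceptable top is $\{b\}$. Call a nonempty $S\subseteq W$ a *layer* of $W$ if $T\cap S$ is an acceptable top for every test set $T\subseteq W$ that meets $S$.

If there is an explanation, every nonempty $W$ has a layer, namely its top under a suitable ranking. Conversely, if $V$ can be exhausted by removing layers, ranking them in descending order gives an explanation. So it suffices to find a layer of $W$ whenever one exists.

For AMP and MVR graphs, use one Boolean variable per vertex for membership in $S$. Test sets of size two give 2-clauses. A triple $\langle a,b,c\rangle$ gives the following clauses.

| | Collider | Non-collider |
|---|---|---|
| AMP | $a\Rightarrow b,\ c\Rightarrow b,\ \neg a\vee\neg c$ | $b\Rightarrow a,\ b\Rightarrow c$ |
| MVR | $a\Rightarrow b,\ c\Rightarrow b$ | $\neg b$ |

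A nonempty solution is found by 2-SAT, trying each vertex as a member of $S$.

For LWF graphs, form $\mathcal C_0$ and $cl$ for the subgraph of $H$ induced on $W$. Then $S$ is a layer exactly when $W\setminus S$ is a member of $\mathcal C_0$, other than $W$, with two properties:

- it contains $a$ whenever $a,b\in W$ and either $a<b$ or $a\to b$ is in $L$;
- it meets every edge within $W$ that has no line in its list.

Both properties pass to supersets. So a layer exists exactly when there are $z\in W$ and a set $Z\subseteq W$ with these properties such that $z\notin cl(Z)$. The layer is then $W\setminus cl(Z)$. By Lemmas 6 and 7, $z\notin cl(Z)$ means that $z\notin cl(\{u,v\})$ for all $u,v\in Z$. For each $z$ this is again a 2-SAT problem.

This solves (A). Problem (B) follows by imposing each listed edge type in turn. □
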